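# The Spectral Condition at Arbitrary Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Simon and Bernstein proposed that weight matrices and their updates should have spectral norm of order $\sqrt{\texttt{fan-out}/\texttt{fan-in}}$. They gave a parametrization for layers of any shape, but their theorem covers equal hidden widths. We determine what happens under gradient descent when the widths of a multilayer perceptron grow at arbitrary relative rates. If the sequence of widths has one peak, the condition holds from the second step onward for almost every learning rate schedule, and the scaling is unique. If it has several peaks, the updates of every layer vanish, for a number of steps that we bound sharply. Finally, adding one rank-one term to each initial weight matrix makes the condition hold at every step, for every sequence of widths.

## 1 Introduction

A scaling rule tells a practitioner how to change initialization and learning rates when a network is enlarged. Maximal update parametrization, or $\mu$P (Yang & Hu, 2021), is designed to keep hidden representations moving as the width grows. Yang, Simon & Bernstein (2023), henceforth YSB, recast it as a condition on spectral norms. Their Theorem 1 states that, when all hidden widths are equal, $\mu$P meets this condition for almost every learning rate and is the only stable scaling to do so.

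The layers of a network need not grow together. An autoencoder, for example, has a code much narrower than its input and output. The prescription of YSB can be written down for such shapes, since it involves only the two dimensions of each matrix. We show that its success depends on the whole sequence of widths, and we give the exact criterion.

### 1.1 Road map

Consider a network with widths $n_0,\dots,n_L$, weights $W_\ell$ and hidden vectors $h_\ell$. Write $\Delta$ for the change in one step and $\|\cdot\|_*$ for the spectral norm. The following two requirements are due to YSB.

> **Desideratum 1 (Feature learning).** In each hidden layer, $\|h_\ell\|_2$ and $\|\Delta h_\ell\|_2$ are $\Theta(\sqrt{n_\ell})$.

> **Condition 1 (Spectral scaling).** In each layer, $\|W_\ell\|_*$ and $\|\Delta W_\ell\|_*$ are $\Theta(\sqrt{n_\ell/n_{\ell-1}})$.

What matters is the number of *peaks*: runs of comparable widths that are much wider than their neighbours. Our results give the following examples.

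| Widths | Peaks | Condition 1 under the parametrization of YSB |
|---|---|---|
| $1,n,n,n,1$ | 1 | holds from the first step |
| $1,n,n^2,n,1$ | 1 | fails at the first step, then holds |
| $n^2,n,n^2$ | 2 | fails for $\Omega(\log n)$ steps |
| $1,n^2,n,n^2,n,n^2,1$ | 3 | fails for $\Omega(\sqrt n)$ steps |

Section 3 explains this pattern in a linear network and then states the general theorems. Section 4 gives an initialization that works for all shapes. The proofs are in the appendices.

### 1.2 Summary of contributions

- We replace the equal-width hypothesis by a necessary and sufficient one, and we extend uniqueness to that setting (Theorems 1 and 2). The input and output dimensions may also grow.
- We bound how long training stalls when there are several peaks, and we show that the bound is attained (Theorem 3).
- We give a parametrization that satisfies Condition 1 and Desideratum 1 at every step, with no restriction on width ratios (Theorem 4).

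All lower bounds are proved without non-cancellation assumptions.

## 2 Preliminaries

**Width profiles.** Fix $L\ge2$ and take a sequence of networks whose hidden widths $n_1,\dots,n_{L-1}$ tend to infinity. The dimensions $n_0$ and $n_L$ are arbitrary. Passing to a subsequence, we suppose that each ratio $n_\ell/n_{\ell-1}$ converges in $[0,\infty]$. Layer $\ell$ *expands* if the limit is $\infty$, *contracts* if it is $0$, and is *level* otherwise.

A *peak* is a set of indices $\{e,\dots,e'-1\}$, with $0\le e<e'\le L+1$, such that:

- layer $e$ expands, or $e=0$;
- layers $e+1,\dots,e'-1$ are level;
- layer $e'$ contracts, or $e'=L+1$.

There is always a peak. There are several exactly when some contracting layer precedes some expanding layer, which we call a *bottleneck*.

**Norms.** We use the natural norms of YSB. Give $\mathbb R^{n}$ the inner product $\langle u,v\rangle=u^\top v/n$. The vector and operator norms $\|\cdot\|$, the adjoint $W^*$ and the outer product $(u\otimes v)w=\langle v,w\rangle u$ all refer to these inner products. Condition 1 then says that $\|W_\ell\|$ and $\|\Delta W_\ell\|$ are $\Theta(1)$. Inner products of matrices, and distances between weight tuples $\theta=(W_1,\dots,W_L)$, are Hilbert–Schmidt.

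**Model.** Fix the number $B$ of examples $(x_i,y_i)$. Put $z_{0,i}=x_i$ and
$$h_{\ell,i}=W_\ell z_{\ell-1,i},\qquad z_{\ell,i}=\phi(h_{\ell,i}),\qquad \mathcal L=\tfrac12\sum_i\|h_{L,i}-y_i\|^2 .$$
The backward pass starts from $g_{L,i}=h_{L,i}-y_i$ and is
$$b_{\ell,i}=W_{\ell+1}^*g_{\ell+1,i},\qquad g_{\ell,i}=\phi'(h_{\ell,i})\,b_{\ell,i},\qquad G_\ell=\sum_i g_{\ell,i}\otimes z_{\ell-1,i}.$$
The matrix $G_\ell$ is $n_\ell/n_{\ell-1}$ times the Euclidean gradient of $\mathcal L$. The prescription of YSB therefore reads as follows.

> **Parametrization 1 (Spectral).** Let $W_\ell^0=A_\ell$ have independent $\mathcal N(0,\alpha_\ell^2/n_{\ell-1})$ entries, where $\alpha_\ell=\gamma_\ell\min\{1,\sqrt{n_\ell/n_{\ell-1}}\}$ and $\gamma_\ell$ tends to a positive constant. At step $t=0,1,\dots$, use $\Delta W^t_\ell=-\eta^t_\ell\, G_\ell(\theta^t)$, with width-independent rates $\eta^t_\ell>0$.

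**Assumption 1.** The Gram matrix of the inputs has a positive definite limit. The Gram matrix of the targets has a nonzero limit.

**Assumption 2.** The activation is smooth, $\phi(0)=0$, $\phi'>0$, and each derivative of positive order is bounded.

**Assumption 3.** The activation is entire, and $|\phi'(x+iy)|\le Ce^{Cy^2}$.

The identity and $\operatorname{erf}$ satisfy Assumptions 2 and 3. So does every nonconstant, nondecreasing Lipschitz function, such as ReLU, after convolution with an arbitrarily narrow Gaussian and subtraction of its value at zero. Unsmoothed $\tanh$ satisfies Assumption 2.

**Scaling notation.** A random quantity is $\Theta(1)$ if it lies between two positive constants with probability tending to one. For feature norms we take the maximum over the $B$ examples. "Almost every schedule" means that, for each $T$, the vector $(\eta^0,\dots,\eta^T)$ avoids a Lebesgue null set. Any schedule almost surely qualifies after its rates are perturbed by arbitrarily small independent noise with a density.

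## 3 The spectral parametrization works exactly when there is one peak

### 3.1 Warmup: a deep linear network on one example

Put $\beta_\ell=\alpha_\ell\sqrt{n_{\ell-1}/n_\ell}$. For vectors independent of $A_\ell$,
$$\mathbb E\|A_\ell u\|^2=\alpha_\ell^2\|u\|^2,\qquad \mathbb E\|A_\ell^*v\|^2=\beta_\ell^2\|v\|^2.$$
A contracting layer has $\alpha_\ell\to0$ and blocks the forward signal. An expanding layer has $\beta_\ell\to0$ and blocks the backward signal. Both have the spectral norm that Condition 1 asks for.

Take $\phi(x)=x$, $n_0=n_L=1$ and input $1$. By independence, the initial gradient of the output with respect to $W_\ell$ has mean square norm
$$\prod_{k<\ell}\alpha_k^2\prod_{k>\ell}\beta_k^2 .$$

**A bottleneck freezes every layer.** Each layer has a contraction before it or an expansion after it, so all these products vanish.

**A single peak activates every layer.** The layers at the peak receive an order-one update, which makes the output order one. The output is the inner product of the forward and backward signals at any depth. After one step, neither signal can be small anywhere.

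For nonlinear networks and several examples, these observations are only a guide. Different examples could cancel in $G_\ell$, at the second step or any later one. The proof must exclude this.

### 3.2 The general case

**Theorem 1.** *Use Parametrization 1 under Assumptions 1–3.*

*(a) If there is one peak, then for almost every schedule, Condition 1 and Desideratum 1 hold at every fixed step $t\ge1$.*

*(b) If there are several peaks, then $\|\Delta W_\ell^t\|\to0$ in probability for every schedule, every layer and every fixed $t$.*

*(c) If no layer contracts, all updates at step $0$ are $\Theta(1)$. Otherwise, $\|\Delta W^0_\ell\|$ is $\Theta(1)$ when no layer before $\ell$ contracts and no layer after $\ell$ expands, and it tends to zero in all other cases.*

### 3.3 Extensions: constant rates and minibatches

Constant schedules form a null set, so we treat them separately. The next result also covers $\tanh$.

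**Proposition 1.** *Suppose there is one peak and Assumptions 1 and 2 hold. For each $\lambda\in(0,\infty)^L$ outside finitely many hyperplanes, there is $s_0>0$ with the following property. For every $\eta>0$, the constant schedule $\eta^t=\eta\lambda$ satisfies Condition 1 at all steps $1\le t\le s_0/\eta$.*

Appendix B.5 gives the extension to minibatches.

### 3.4 Uniqueness

**Theorem 2.** *Suppose there is one peak and Assumptions 1 and 2 hold. Allow $\gamma_\ell$ to depend arbitrarily on the widths, and multiply the rates of layer $\ell$ by an arbitrary width-dependent $\kappa_\ell>0$. Suppose the initial weights are $\Theta(1)$ and, for almost every schedule, the updates are $O(1)$ at step $0$ and $\Theta(1)$ at step $1$. Then $\gamma_\ell=\Theta(1)$ and $\kappa_\ell=\Theta(1)$ for all $\ell$.*

### 3.5 How long a bottleneck stalls training

Suppose there are $m\ge2$ peaks. Let $\varepsilon^2$ be the largest of the ratios $n_{e-1}/n_e$ and $n_{e'}/n_{e'-1}$ over all peaks, omitting those that are undefined. Then $\varepsilon\to0$. Define
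$$T_\delta=\min\Big\{t:\max_\ell\|G_\ell(\theta^t)\|\ge\delta\Big\},\qquad t_m(\varepsilon)=\begin{cases}\log(1/\varepsilon),&m=2,\\ \varepsilon^{2-m},&m\ge3.\end{cases}$$

**Theorem 3.** *Use Parametrization 1 under Assumptions 1 and 2.*

*(a) For any bounded schedule and any $\delta,p>0$, there is $c>0$ such that $T_\delta\ge c\,t_m(\varepsilon)$ with probability at least $1-p$ at all large widths.*

*(b) This order is attained for every $m$. Take $\phi(x)=x$, one example $x=y=1$, and widths $1,n,k,n,k,\dots,n,1$ with $k\to\infty$ and $k/n\to0$. For a sufficiently small constant rate and sufficiently small $\delta$, we have $T_\delta\le C\,t_m(\varepsilon)$ with probability tending to one.*

## 4 Implementing the spectral condition at all widths

We repair the initialization by giving consecutive layers a shared direction, along which signals can travel both ways.

> **Parametrization 2 (Linked).** Draw independent standard Gaussian vectors $u_\ell\in\mathbb R^{n_\ell}$ for $1\le\ell<L$. Choose width-independent $a,a'\in\mathbb R^B$ and $\mu\in\mathbb R^L$, and put $u_0=\sum_i a_ix_i$ and $u_L=\sum_i a_i'y_i$. Initialize
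> $$W^0_\ell=A_\ell+\mu_\ell\,\frac{u_\ell u_{\ell-1}^\top}{n_{\ell-1}},$$
> and use the updates of Parametrization 1.

**Theorem 4.** *Take any width profile, under Assumptions 1–3. For almost every $(a,a',\mu)$ and almost every schedule, Parametrization 2 satisfies Condition 1 and Desideratum 1 at every fixed step $t\ge0$.*

Between two hidden layers, the added entries are smaller than those of $A_\ell$ by a factor of order $\sqrt{\min(n_\ell,n_{\ell-1})}$. Their spectral norm is nevertheless of the same order. Since every initial gradient is now $\Theta(1)$, the learning rate scaling is again forced.

## 5 Comparison with the equal-width theorem

With equal hidden widths and fixed $n_0,n_L$, parts (a) and (c) of Theorem 1 give Condition 1 at every step, as in YSB. Their argument for unequal widths is informal. It supposes that hidden layers never narrow, and it uses three assumptions that they check numerically. Theorem 1 shows that its conclusion can fail at the first step even without narrowing, and that it fails at every fixed step across a bottleneck.

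Our improvement concerns bias-free multilayer perceptrons trained by gradient descent on the square loss, under the assumptions above. The equal-width theorem of YSB is stated for more architectures, activations and optimizers, and we do not extend those cases. Our generic parameter is the schedule. For exactly constant rates, we prove the positive result only on the interval of Proposition 1.

## 6 Related work

**Infinite-width limits.** The master theorem of Yang (2020) and the field theory of Bordelon & Pehlevan (2022) allow unequal hidden widths whose ratios have finite positive limits. So does the recent coupling theorem of Altrock & Dereich (2026). We borrow their representation of a limiting weight matrix by two Gaussian isometries, which they note was found independently for residual networks by Chaintron, Chizat and Maass. We prove convergence also when ratios tend to $0$ or $\infty$, using the conditioning method of Bolthausen (2014) and Bayati & Montanari (2011).

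**Spectral conditions and nondegeneracy.** The spectral condition has been extended to depth scaling and other optimizers (Zheng et al., 2026; Gupta et al., 2026; Pot et al., 2026). The first and third of these works use non-cancellation assumptions. At equal widths, Chen et al. (2025) prove that $\mu$P features stay linearly independent during training. YSB already suggest randomizing learning rates to avoid cancellation. Lemmas 2 and 3 below make that suggestion rigorous in our setting.

**Unequal dimensions.** Hayou & Liu (2025) find that a large vocabulary changes the best embedding learning rate. Vankadara et al. (2026) find delayed learning under $\mu$P in mixtures of narrow experts and correct the initialization. We know of no earlier classification of width profiles.

**Stationary starts.** Hajjar, Chizat & Giraud (2021) show that deep mean-field networks start at a stationary point, and they study non-centred weights as a remedy. Parametrization 2 is related to this remedy, to the correlated initializations of Nguyen & Pham (2020), and to the aligned initial conditions of Saxe et al. (2014). Logarithmic and power-law escape times are known for small initial weights (Saxe et al., 2014; Rawal & DeWeese, 2026). In Theorem 3, every matrix has order-one norm and the small parameter comes from the widths.

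## 7 Conclusion

The spectral parametrization meets Condition 1 after one step exactly when the widths have a single peak. With several peaks, training stalls for a diverging number of steps, and linking the layers at initialization removes the stall. It remains open how residual connections and adaptive optimizers change this classification.

## A The limit network

We use the following estimate (Davidson & Szarek, 2001). For $n\ge k$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$. In particular $\|A_\ell\|=O(1)$.

We also use the elementary bound, valid for every $M>0$,
$$\|\phi'(h')b'-\phi'(h)b\|\le C\big(\|b'-b\|+M\|h'-h\|+\|b\,\mathbf 1_{|b|>M}\|\big).\tag{1}$$

### A.1 Construction and convergence

A vector is *computed* if it is obtained from the $x_i$, the $y_i$ and the $u_\ell$ by finitely many of the following operations:

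- linear combination, with coefficients that are constants or inner products of computed vectors;
- $h\mapsto\phi(h)$ or $(h,b)\mapsto\phi'(h)b$ in a hidden layer;
- multiplication by $A_\ell$, or by $A_\ell^*$ with $\ell\ge2$.

A *computed direction* is a finite sum of outer products of computed vectors. *Computed weights* are the $A_\ell$ plus computed directions. Every fixed iterate of training is computed.

For hidden $\ell$, let $\mathcal H_\ell$ be the $L^2$ space generated by independent standard Gaussians $u_\ell$, $(\zeta_{\ell,r})_{r\ge1}$ and $(\xi_{\ell,r})_{r\ge1}$. Realize the limiting Gram matrices by vectors $x_i$ and $y_i$. Put $\mathcal H_0=\operatorname{span}(x_i)$ and $\mathcal H_L=\operatorname{span}(y_i)\oplus\ell^2$.

Choose linear isometries $J_\ell:\mathcal H_{\ell-1}\to\mathcal H_\ell$ with range in the closed span of the $\zeta_{\ell,r}$, or in the summand $\ell^2$ when $\ell=L$. For $\ell\ge2$, choose linear isometries $K_\ell:\mathcal H_\ell\to\mathcal H_{\ell-1}$ with range in the closed span of the $\xi_{\ell-1,r}$. Put $K_1=0$. The *limit network* performs the same operations as the finite one, with
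$$A_\ell=\alpha_\ell J_\ell+\beta_\ell K_\ell^*,$$
where $\alpha_\ell,\beta_\ell$ now denote their limits. By (1), its backward vectors and gradients are continuous in $\theta$.

Suppose that a computation has so far applied $A_\ell$ to vectors $p_r$ and $A_\ell^*$ to vectors $v_r$. Then all $v\in\mathcal H_\ell$ and $p\in\mathcal H_{\ell-1}$ computed so far satisfy
$$J_\ell^*v\in\operatorname{span}(p_r),\qquad K_\ell^*p\in\operatorname{span}(v_r).\tag{2}$$
Indeed, by induction on the computation, a hidden $v$ depends on $\zeta_\ell$ only through the $J_\ell p_r$. It is therefore independent of $J_\ell p'$ whenever $p'$ is orthogonal to all $p_r$. The argument for $K_\ell$ is the same, and output vectors lie in the span of the $y_i$ and $J_Lp_r$.

This induction also shows that computed hidden vectors are functions of at most linear growth in finitely many Gaussians. Hence they are subgaussian.

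**Lemma 1.** *Fix a computation. In each hidden layer, the joint empirical law of the coordinates of its vectors converges to their law in the limit network, in probability and in the 2-Wasserstein metric. In every layer, all inner products converge in probability.*

*Proof.* Bars denote limit vectors in this proof. We reveal the matrices through adaptive products, called queries. Let $\mathcal F$ be generated by the starting vectors and the answers so far. We maintain three properties by induction:

- each computed vector is within $o_P(1)$ of an $\mathcal F$-measurable surrogate;
- the conclusion of the lemma holds for the surrogates, the queried vectors and the answers;
- for each of $A_\ell$ and $A_\ell^*$, the limits of its queried vectors are a basis for the span of the limit vectors it has been applied to.

Linear combinations preserve these properties. The entrywise maps are continuous with linear growth, so they preserve 2-Wasserstein convergence. They keep surrogate errors $o_P(1)$ by (1) and uniform integrability of squares.

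Now consider a product $Ap$, where $A=A_\ell$ has earlier queries $Ap_r$ and $A^*v_r$. Since $\|A\|=O(1)$, we may replace $p$ by its surrogate. Subtracting a fixed combination of the $p_r$, we may assume $\bar p\perp\bar p_r$ for all $r$. If $\bar p=0$, then $Ap=o_P(1)$, and we use the surrogate $0$ without a query.

Otherwise we query $Ap$. Let $P$ and $Q$ project onto the spans of the $p_r$ and the $v_r$. Conditioning a Gaussian matrix on linear observations shows that, given $\mathcal F$, the matrix $A$ has the law of
$$AP+QAP^\perp+Q^\perp\tilde AP^\perp,$$
where $\tilde A$ is an independent copy. The limiting Gram matrices of the queries are invertible, so $Pp=o_P(1)$. Thus $Ap=QAp+Q^\perp\tilde AP^\perp p+o_P(1)$.

The vector $QAp$ lies in $\operatorname{span}(v_r)$. By (2),
$$\langle v_r,QAp\rangle=\langle A^*v_r,p\rangle\to\langle\alpha J^*\bar v_r+\beta K\bar v_r,\bar p\rangle=\langle\bar v_r,\beta K^*\bar p\rangle .$$
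Since $K^*\bar p\in\operatorname{span}(\bar v_r)$, the coefficients of $QAp$ converge to those of $\beta K^*\bar p$.

Given $\mathcal F$, the vector $\tilde AP^\perp p$ has independent $\mathcal N(0,\alpha^2\|P^\perp p\|^2)$ coordinates. Its projection onto any $\mathcal F$-measurable subspace of bounded dimension vanishes, because
$$\alpha_\ell^2/n_\ell=\gamma_\ell^2/\max(n_\ell,n_{\ell-1})\to0.$$
In a hidden layer, the law of large numbers identifies its joint limit with the independent Gaussian $\alpha J\bar p$. In the output layer, its squared norm tends to $\alpha^2\|\bar p\|^2$ and its inner products with earlier vectors vanish, as required. Products with $A^*$ are symmetric. ∎

### A.2 Analyticity along a step

**Lemma 2.** *In the limit network, let $\theta$ be computed weights and let $V_1,\dots,V_d$ be computed directions. The maps*
$$\tau\in\mathbb R^d\ \mapsto\ h_{\ell,i}\Big(\theta+\sum_r\tau_rV_r\Big)$$
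*are smooth into $\mathcal H_\ell$, and into every $L^p$ with $p<\infty$ for hidden $\ell$. Under Assumption 3 they are real analytic into $\mathcal H_\ell$. The functions $\partial_{\tau_r}\mathcal L=\langle G,V_r\rangle$ are correspondingly smooth or real analytic.*

*Proof.* Call a vector *old* if it occurs in the computation of $\theta$ and the $V_r$. For hidden $\ell$, let $\mathcal S_\ell$ be the sum of the range of $J_\ell$ and the span of the old vectors in that layer. This is a closed Gaussian space plus a finite-dimensional space of subgaussian variables. It is therefore closed, and its $L^2$ and subgaussian norms are equivalent.

We have $h_{\ell,i}(\tau)\in\mathcal S_\ell$ by induction on $\ell$. Indeed, $z_{\ell-1,i}(\tau)$ depends on $\xi_{\ell-1}$ only through old vectors. As in (2), $K_\ell^*z_{\ell-1,i}(\tau)$ is then a combination of old vectors.

If $z_{\ell-1,i}$ is smooth in $\tau$, it follows that $h=h_{\ell,i}$ is smooth into every $L^p$. So is $\phi(h)$, by Taylor's formula and Hölder's inequality.

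If $z_{\ell-1,i}$ is analytic at a real point $\tau_0$, then $h$ has a power series there with coefficients in $\mathcal S_\ell$. For complex $\tau$ near $\tau_0$, the subgaussian norm of $\operatorname{Im}h(\tau)$ is arbitrarily small. Assumption 3 gives
$$|\phi(h)|\le C|h|\,e^{C(\operatorname{Im}h)^2},$$
so $\phi(h(\tau))$ is bounded in $L^2$ near $\tau_0$. The series for $h$ converges absolutely almost surely on a small polydisc, so $\phi(h(\tau))$ is almost surely holomorphic there. Cauchy's formula and the $L^2$ bound make it holomorphic as an $L^2$-valued map. The output layer applies an operator affine in $\tau$, which preserves both properties. ∎

## B Proofs of the scaling theorems

We work in the limit network unless stated otherwise. Call $\theta$ *active* if $G_\ell(\theta)\ne0$ for all $\ell$. For $\eta\in\mathbb R^L$, write $\eta G=(\eta_\ell G_\ell)_\ell$. Recall that a real analytic function on $\mathbb R^d$ is either identically zero or nonzero almost everywhere.

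### B.1 Active weights stay active

**Lemma 3.** *Let $\theta$ be computed and active. In the finite network, $\|W_\ell\|$, $\|G_\ell\|$ and the hidden feature norms are $\Theta(1)$. Under Assumption 3, for almost every $\eta$, the weights $\theta-\eta G(\theta)$ are active and the step changes the features of each hidden layer by $\Theta(1)$.*

*Proof.* Lemma 1 gives all the upper bounds. It also gives a positive limit for
$$\|G_\ell\|_{\rm HS}^2=\sum_{i,j}\langle g_{\ell,i},g_{\ell,j}\rangle\langle z_{\ell-1,i},z_{\ell-1,j}\rangle.$$
Since $G_\ell$ has rank at most $B$, we get $\|G_\ell\|=\Theta(1)$. The other lower bounds follow from $\|G_k\|\le C\|W_\ell\|$ for $k\ne\ell$, and from $\|G_{\ell+1}\|\le C\max_i\|h_{\ell,i}\|$.

By Lemma 2, the two functions
$$\big\langle G_\ell(\theta-\eta G(\theta)),G_\ell(\theta)\big\rangle,\qquad \sum_i\big\langle g_{\ell,i}(\theta),\,h_{\ell,i}(\theta-\eta G(\theta))-h_{\ell,i}(\theta)\big\rangle$$
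are analytic in $\eta$. At $\eta=0$, the first equals $\|G_\ell\|_{\rm HS}^2$ and the second has $\eta_\ell$-derivative $-\|G_\ell\|_{\rm HS}^2$. Both are thus nonzero almost everywhere. Lemma 1 finishes the proof. ∎

### B.2 The first step

The next lemma shows that a backward signal correlated with the features survives expanding layers.

**Lemma 4.** *Let $k<L$. Suppose that layers $1,\dots,k$ do not contract and have weights $A_1,\dots,A_k$. Suppose also that*
$$b_{k,i}=\nu_i+\sum_jR_{ij}z_{k,j},\qquad \nu_i\in\operatorname{range}K_{k+1},\quad R\in\mathbb R^{B\times B}.\tag{3}$$
*For each $\ell\le k$, the vectors $z_{\ell,i}$ are linearly independent. Moreover, there is an injective linear map $\Phi_\ell$ from $\mathbb R^{B\times B}$ to computed directions, independent of $R$ and $\nu$, such that*
$$\langle G_\ell,\Phi_\ell(R')\rangle=\langle\Phi_\ell(R),\Phi_\ell(R')\rangle\quad\text{for all }R'.$$

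*Proof.* Here $h_{\ell,i}=\alpha_\ell J_\ell z_{\ell-1,i}$ with $\alpha_\ell>0$. If the $z_{\ell-1,i}$ are linearly independent, this Gaussian vector has full support. A relation $\sum_i c_i\phi(h_{\ell,i})=0$ then holds on all of $\mathbb R^B$, which forces $c=0$. Induction from Assumption 1 proves independence.

Suppose that (3) holds at layer $\ell\ge2$, and abbreviate $h_i=h_{\ell,i}$. Then
$$b_{\ell-1,i}=\beta_\ell K_\ell g_{\ell,i}+\alpha_\ell J_\ell^*g_{\ell,i}.$$
The variable $\nu_i$ is centred and independent of $\zeta_\ell$, so $J_\ell^*(\phi'(h_i)\nu_i)=0$. Gaussian integration by parts now gives (3) at layer $\ell-1$, with matrix
$$\tilde R_{ij}=\alpha_\ell^2\Big(R_{ij}\,\mathbb E[\phi'(h_i)\phi'(h_j)]+\delta_{ij}\sum_rR_{ir}\,\mathbb E[\phi''(h_i)\phi(h_r)]\Big).$$

The map $R\mapsto\tilde R$ is injective. If $\tilde R=0$, the off-diagonal entries of $R$ vanish because $\phi'>0$. The diagonal equations then read
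$$0=R_{ii}\,\mathbb E[(\phi\phi')'(h_i)]=R_{ii}\,\frac{\mathbb E[h_i\phi(h_i)\phi'(h_i)]}{\mathbb E h_i^2},$$
and the last factor is positive.

Iterating gives injective linear maps $R\mapsto R^{(\ell)}$. Define
$$\Phi_\ell(R)=\sum_{i,j}R^{(\ell)}_{ij}\,\big(\phi'(h_{\ell,i})z_{\ell,j}\big)\otimes z_{\ell-1,i}.$$
This is injective, by $\phi'>0$ and linear independence in layers $\ell-1$ and $\ell$. The remaining part of each $g_{\ell,i}$ is orthogonal to all functions of $\zeta_\ell$, which proves the identity. ∎

**Lemma 5.** *Let $\theta^0=(A_\ell)_\ell$. If no layer contracts, then $\theta^0$ is active. Otherwise let $q$ be the first contracting layer.*

*(i) $G_\ell(\theta^0)\neq0$ exactly when $\ell\le q$ and no layer after $\ell$ expands.*

*(ii) Suppose there is one peak. Let $\theta(s)$ be obtained by replacing $A_q$ with $A_q-sG_q(\theta^0)$. For each $\ell\ne q$, there is a computed direction $V$ such that*
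$$\frac{d}{ds}\langle G_\ell(\theta(s)),V\rangle\Big|_{s=0}\ne0.$$

*Proof.* If no layer contracts, then $g_{L,i}=\alpha_LJ_Lz_{L-1,i}-y_i\ne0$. So (3) holds for $k=L-1$ with $R=\alpha_L^2I$. Lemma 4 gives $G_\ell\ne0$ for $\ell<L$, and linear independence gives $G_L\ne0$.

(i) The features $z_{\ell,i}$ are linearly independent for $\ell<q$, while $h_{\ell,i}=0$ for $\ell\ge q$. In particular $g_{L,i}=-y_i$. Descending from the output, we find $J_\ell^*g_{\ell,i}=0$ and $b_{\ell-1,i}=\beta_\ell K_\ell g_{\ell,i}$. By independence,
$$\|g_{\ell,i}\|=\|y_i\|\prod_{k>\ell}\beta_k\prod_{\ell\le k<L}\|\phi'(h_{k,i})\|.$$
This proves (i).

(ii) With one peak, (i) gives $G_q\ne0$. Below, vectors without an argument are evaluated at $s=0$.

Suppose $\ell<q$. The forward pass before layer $q$ does not depend on $s$. Since $\alpha_q=0$,
$$b_{q-1,i}(s)=\beta_qK_qg_{q,i}(s)-s\sum_j\langle g_{q,i}(s),g_{q,j}\rangle z_{q-1,j}.$$
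This is (3) with $R=-sR_0+o(s)$, where $R_0\ne0$ is the Gram matrix of the $g_{q,i}$. For $V=\Phi_\ell(R_0)$, the derivative is $-\|V\|_{\rm HS}^2\neq0$.

Suppose $\ell>q$, and let a dot denote the derivative at $s=0$. Since $z_{\ell-1,i}=0$,
$$G_\ell(\theta(s))=sV+o(s),\qquad V=\sum_ig_{\ell,i}\otimes\dot z_{\ell-1,i}.$$
The direction $V$ is computed. It is nonzero because the chain rule gives
$$\operatorname{tr}(A_\ell^*V)=\sum_i\langle g_{\ell,i},\dot h_{\ell,i}\rangle=\dot{\mathcal L}=-\|G_q\|_{\rm HS}^2.\qquad∎$$

**Proof of Theorem 1.** Part (c) follows from Lemmas 1 and 5. With a bottleneck, Lemma 5(i) gives $G(\theta^0)=0$. The limit network never moves, so Lemma 1 gives (b).

With one peak, Lemma 5 provides for each $\ell$ a direction $V$ such that $\eta\mapsto\langle G_\ell(\theta^0-\eta G(\theta^0)),V\rangle$ is not identically zero. This function is analytic by Lemma 2. Hence $\theta^1$ is active for almost every $\eta^0$. Lemma 3, induction on $t$ and Fubini's theorem give (a). The exceptional sets are measurable because the iterates depend continuously on the schedule. ∎

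**Proof of Theorem 4.** By Lemma 3 and the same induction, it suffices to show that the linked initialization is active. Put $m_{\ell,i}=\langle u_\ell,z_{\ell,i}\rangle$. The initial forward pass does not involve the variables $\xi$, so
$$h_{\ell,i}=\alpha_\ell J_\ell z_{\ell-1,i}+\mu_\ell m_{\ell-1,i}u_\ell .$$
For hidden $\ell$, integration by parts in $u_\ell$ gives $m_{\ell,i}=\mu_\ell m_{\ell-1,i}\,\mathbb E\phi'(h_{\ell,i})$. Since $u_L$ is orthogonal to the range of $J_L$,
$$\partial_{\mu_L}\mathcal L\big|_{\mu_L=0}=-\sum_i\langle y_i,u_L\rangle\langle x_i,u_0\rangle\prod_{\ell<L}\mu_\ell\,\mathbb E\phi'(h_{\ell,i}).$$
Consequently
$$\partial_{\mu_1}\cdots\partial_{\mu_L}\mathcal L\big|_{\mu=0}=-\sum_iw_i\langle y_i,u_L\rangle\langle x_i,u_0\rangle,$$
where the $w_i>0$ do not depend on $(a,a')$. By Assumption 1, this bilinear form in $(a,a')$ is nonzero almost everywhere.

For such $(a,a')$, none of the analytic functions $\partial_{\mu_\ell}\mathcal L=\langle G_\ell,u_\ell\otimes u_{\ell-1}\rangle$ vanishes identically. All are therefore nonzero for almost every $\mu$. ∎

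### B.3 Proof of Theorem 2

In the finite network $\|A_\ell\|=\Theta(\gamma_\ell)$, so $\gamma_\ell=\Theta(1)$. Consider any subsequence on which the $\gamma_\ell$ converge and the $\kappa_\ell$ converge in $[0,\infty]$. It suffices to show that the latter limits are finite and positive.

The weights at step $1$ are bounded, hence so are the gradients. Thus $\lim\kappa_\ell>0$. Whenever $G_\ell(\theta^0)\ne0$ in the limit, the bound at step $0$ gives $\lim\kappa_\ell<\infty$. This finishes the proof if no layer contracts.

Otherwise it shows that $\kappa_q$ has a finite positive limit. By Lemma 5 and continuity, $\theta(s)$ is active for some small $s>0$. Choose $\eta^0$ with $|\eta_q^0\lim\kappa_q-s|<r$ and with all other entries in $(0,r)$. By hypothesis every $\kappa_\ell G_\ell(\theta^0)$ is $O(1)$, so at finite width $\theta^1$ is within $Cr$ of $\theta(s)$.

Apply (1) with reference point $\theta(s)$, where Lemma 1 gives uniform integrability. For small $r$, all the gradients at $\theta^1$ are bounded below with probability tending to one. These $\eta^0$ form a set of positive measure, so the bound at step $1$ forces every $\kappa_\ell$ to be bounded. ∎

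### B.4 Proof of Proposition 1

Since $\phi'$ is bounded and Lipschitz, Hölder's inequality gives
$$\|(\phi'(h')-\phi'(h))b\|\le C\|h'-h\|^{2/3}\|b\|_{L^6}.\tag{4}$$
The initial backward vectors are subgaussian. Hence $\|G(\theta)-G(\theta^0)\|\le C\|\theta-\theta^0\|^{2/3}$ near $\theta^0$. Put $s=\eta t$ and $\bar\theta_s=\theta^0-s\lambda G(\theta^0)$. For small $s$, the first $t$ iterates stay within $Cs$ of $\theta^0$, and summing the errors gives
$$\|\theta^t-\bar\theta_s\|\le Cs^{5/3}.$$
The constant does not depend on $\eta$ or $t$.

Fix $\ell$. If $G_\ell(\theta^0)\ne0$, continuity suffices. Otherwise take $V$ from Lemma 5(ii) and write
$$D(\theta)=\langle G_\ell(\theta),V\rangle=\sum_i\langle g_{L,i},v_{L,i}\rangle,$$
where $v_{\ell,i}=Vz_{\ell-1,i}$ and $v_{k+1,i}=W_{k+1}(\phi'(h_{k,i})v_{k,i})$. The vector $v_{k,i}$ is the derivative of $h_{k,i}$ along $V$. For hidden $k$, Lemma 2 bounds it in $L^6$ at $\bar\theta_s$, uniformly for $s\le1$.

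Now (4) gives $|D(\theta^t)-D(\bar\theta_s)|\le Cs^{10/9}$. By Lemma 2,
$$D(\theta^t)=sH_\ell(\lambda)+O(s^{10/9}),$$
where $H_\ell$ is a linear form whose $q$th coefficient is nonzero. If $\lambda$ avoids the kernels of these forms, then $\theta^t$ is active whenever $0<s\le s_0$. Apply the first part of Lemma 3. ∎

### B.5 Minibatches

Suppose step $t$ uses a subset $S_t$ of the examples, containing a target with nonzero limit. Write $G^S$ for the gradient on $S$. Then Theorem 4 still holds. So does Theorem 1(a), provided that $\langle G_q^{S_t},G_q^{S_0}\rangle\ne0$ at $\theta^0$ for all $t$ whenever a contracting layer exists.

To see this, call $\theta$ active if $G^S_\ell\ne0$ for every layer and every subset $S$ that is used. The proofs of Lemma 3 and Theorem 4 apply to each $S$. Lemma 5 changes in three places:

- $\alpha_L^2I$ is restricted to $S\times S$;
- $R_0$ is restricted to $S\times S_0$;
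- $\dot{\mathcal L}$ becomes $-\langle G_q^S,G_q^{S_0}\rangle$.

All three remain nonzero.

## C Proof of Theorem 3

This appendix works at finite width. We write $\|\cdot\|_{L^4}$ for the norm with respect to the uniform probability measure on coordinates. Put
$$\rho=\varepsilon+\max_\ell\|W_\ell-A_\ell\|.$$
The *block* of a peak consists of those matrices $W_e,\dots,W_{e'}$ that exist. Different peaks have disjoint blocks.

**Lemma 6.** *Consider a peak other than the first. If it contains $L$, set $e'=L$ and replace $W_L,A_L$ by $\Pi W_L,\Pi A_L$, where $\Pi$ projects onto the span of the targets. For any $p,C_0>0$, there is $C$ such that the following holds with probability at least $1-p$ at large widths. For all weights with $\rho\le1$, and all diagonal matrices $D_j=\phi'(0)I+E_j$ whose $E_j$ have entries bounded by $C_0$ and diagonal root mean square at most $C_0\rho$,*
$$\|W_{e'}D_{e'-1}W_{e'-1}\cdots D_eW_e\|\le C\rho .$$

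*Proof.* Replacing each $W_j$ by $A_j$ costs $C\rho$. Let $n=n_e$, and for $e\le j<e'$ put
$$P_j=A_j\cdots A_e,\qquad Q_j=A_{j+1}^*\cdots A_{e'}^*.$$
These maps have bounded norm. By rotation invariance, each has as its range a uniformly random subspace of $\mathbb R^{n_j}$, of some dimension $1\le k\le C\varepsilon^2n$.

We claim that, with probability as close to one as desired, every unit vector in such a subspace decomposes as
$$v'+v'',\qquad \|v'\|_{L^4}\le C,\quad\|v''\|\le C\varepsilon.\tag{5}$$
Represent the subspace as the range of a standard Gaussian $n_j\times k$ matrix $\Gamma$. With probability tending to one, $\|\Gamma w\|\ge\|w\|_2/2$ for all $w$.

For a fixed Euclidean unit vector $w$, Markov's inequality gives $\|\Gamma w\|_{L^4}\le2$ with probability at least $1/2$. By Gaussian isoperimetry, $\Gamma w$ is within $M\varepsilon$ of this $L^4$ ball except with probability $e^{-M^2\varepsilon^2n_j/2}$. For large $M$, a union bound covers a $1/2$-net of the sphere with at most $5^k$ points. The unit ball lies in twice the convex hull of the net. This proves (5).

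Now expand the product in the $E_j$, and test it on unit vectors $u,v$. There are three kinds of term.

*No factor $E_j$.* The last Gaussian matrix is compressed to subspaces that are independent of it and have dimension at most $C\varepsilon^2n$. In orthonormal bases its entries have variance at most $C/n$. The term is at most $C\varepsilon$.

*One factor $E_j$.* Hölder's inequality with exponents $4,2,4$, together with (5), gives $|\langle Q_jv,E_jP_ju\rangle|\le C\rho$.

*At least two factors.* The diagonal of $E_j$ has $L^4$ norm at most $C\sqrt\rho$. By (5), $\|E_jP_j\|$ and $\|E_jQ_j\|$ are at most $C\sqrt\rho$. Using these bounds on the two outermost factors gives $C\rho$. ∎

**Proof of part (a).** Suppose $\rho\le1$. At initialization, the signal leaving the first block has norm $O_P(\varepsilon)$, because the last matrix of the block is independent of its input. The forward pass is Lipschitz in the weights. So this signal and all later ones have norm at most $C\rho$.

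Lemma 6 therefore applies to each later block. We use $D_j=\operatorname{diag}(\phi(h_j)/h_j)$ for the forward pass and $D_j=\operatorname{diag}(\phi'(h_j))$ for the backward pass. If the last peak contains $L$, we also use $g_{L,i}=-y_i+O(\rho)$.

Each block lying entirely before layer $\ell$ thus contributes a factor $C\rho$ to the bound on $z_{\ell-1,i}$. Each block other than the first lying entirely after $\ell$ contributes a factor $C\rho$ to the bound on $g_{\ell,i}$. There are at least $m-1$ such blocks in total, so
$$\|G_\ell\|\le C\rho^{m-1},\qquad\rho_{t+1}\le\rho_t+C\rho_t^{m-1}.$$
These bounds hold on a single event of probability at least $1-p$, for all weights with $\rho\le1$.

For $m=2$, the quantity $\log\rho_t$ increases by at most $C$ per step. For $m\ge3$, the quantity $\rho_t^{2-m}$ decreases by at most $C$ per step. Since $\rho_0=\varepsilon$, and a gradient of size $\delta$ requires $\rho$ to exceed a constant, part (a) follows. ∎

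**Proof of part (b).** Here $\varepsilon=\sqrt{k/n}$. The output is $F=M_m\cdots M_1$, where $M_j=W_{2j}W_{2j-1}$. In the Hilbert–Schmidt metric, $G=-(1-F)\nabla F$.

Let $r_t$ be $\varepsilon$ plus the length of the path $\theta^0,\dots,\theta^t$. With probability tending to one, the following bounds hold along the path while $r$ is below a small constant $r_*$:
$$\|M_j\|\le Cr,\quad |F|\le\tfrac12,\quad\|\nabla F\|\le Cr^{m-1},\quad\|\nabla^2F\|\le Cr^{m-2},\quad\|W_{2j-1}v\|\ge c\|v\|.$$
The first follows from the compression estimate in Lemma 6 and implies the next three. The last follows from the singular value estimate for tall Gaussian matrices.

Put $a_j=M_j\cdots M_1$ and $b_j=(M_m\cdots M_{j+1})^*$, with $a_0=b_m=1$. The gradient of $F$ in $W_{2j}$ has norm at least $c\|a_{j-1}\|\|b_j\|$. Multiply these $m$ bounds and use $\|a_j\|\|b_j\|\ge|F|$ to get
$$\|\nabla F\|\ge c_0|F|^{1-1/m}.\tag{6}$$
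For a small constant rate $\eta$ and $r_t\le r_*/2$, Taylor's formula gives
$$F_{t+1}-F_t\ge\tfrac12\|\nabla F_t\|(r_{t+1}-r_t),\qquad \tfrac\eta2\|\nabla F_t\|\le r_{t+1}-r_t\le r_t.\tag{7}$$

At initialization $\|a_{m-1}\|=\Theta(\varepsilon^{m-1})$. Hence $\|\nabla F_0\|\ge c\varepsilon^{m-1}$, while $F_0=O_P(\varepsilon^{m-1}/\sqrt n)=o_P(\varepsilon^m)$. By the Hessian bound, the gradient keeps half its initial size while $r_t\le(1+c_1)\varepsilon$, for a small $c_1>0$. By (7), the path leaves this range within $O(\varepsilon^{2-m})$ steps. At that time $F_t\ge\omega r_t^m$ for a constant $\omega>0$.

Decrease $\omega$ so that $c_0\omega^{1-1/m}\ge m2^m\omega$. If $F_t\ge\omega r_t^m$, then (6) and (7) give
$$F_{t+1}-F_t\ge m2^{m-1}\omega\, r_t^{m-1}(r_{t+1}-r_t)\ge\omega\,(r_{t+1}^m-r_t^m).$$
So the inequality $F_t\ge\omega r_t^m$ persists. It follows that $\|\nabla F_t\|\ge cr_t^{m-1}$ and $r_{t+1}\ge r_t+cr_t^{m-1}$.

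Thus $r_t$ enters $[r_*/4,r_*/2]$ within $O(t_m(\varepsilon))$ steps. At that step $\|\nabla F_t\|$ is bounded below by a constant. Each $G_\ell$ has rank one, so $\max_\ell\|G_\ell\|$ is bounded below as well. ∎
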